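# Polynomial-time extraction of one randomly silent cell from an unmodeled background

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Robust cell extraction aims to recover a neuron's activity without a model of the other signals in a movie. We prove that this is possible when both the footprint and the trace of the cell are unknown. We make three assumptions. The cell's non-negative activity is silenced at random, independently across frames and of the background. Its amplitudes have a bounded ratio of root-mean-square to mean. Some unknown linear filter isolates it up to a small residual. The background can otherwise be anything, including signals that share the cell's drive.

For fixed values of these parameters, a polynomial-time algorithm uses polynomially many frames to produce a list containing the trace to a prescribed accuracy. If the residual is zero and no background signal is concentrated on too few frames, the list contains the trace exactly. The exponents are large, so the result concerns what is computable and does not supply practical software.

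## INTRODUCTION

A Ca²⁺ movie superposes the fluorescence of cell bodies, neuropil and out-of-focus processes. Widely used extraction methods fit a model to all of these signals together [1,2]. Inan et al. [3] proposed a different principle, implemented in EXTRACT: find one cell at a time, and leave everything else unmodeled. Their theory shows that a one-sided Huber estimator is asymptotically minimax for a location parameter. This supports the estimation of a trace when the footprint is known. It leaves open whether a cell can be found at all when neither is known.

Existing guarantees for blind separation constrain the other sources. Provable non-negative matrix factorization uses pure samples [4], suitably filled faces of a simplex [5], or a good initialization [6]. Dictionary learning places distributional assumptions on every source [7–10]. Methods that find a single planted sparse vector take the remaining signals to be random [11].

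One can also view the frames in which the cell is silent as points on an unknown hyperplane. List-decodable subspace recovery finds such a hyperplane if these points satisfy certifiable moment bounds [12], but that is again a model of the background. The method of Hardt and Moitra [13] needs no such bounds. In dimension $N$, however, it requires the hyperplane to hold more than a fraction $1-1/N$ of the points.

Here we show that randomness in the cell of interest is enough. The cell must be silenced independently with probabilities bounded away from 0 and 1, have a bounded ratio of root-mean-square to mean amplitude, and be linearly resolvable. No distribution is assumed for any other source. To our knowledge, this is the first polynomial-time guarantee of this kind.

## RESULTS

### A model for one cell

For vectors indexed by the $n$ frames, inner products and norms are averages:

$$\langle u,v\rangle=\frac1n\sum_j u_jv_j,\qquad \|v\|_1=\frac1n\sum_j|v_j|,\qquad \|v\|_2^2=\langle v,v\rangle,\qquad \bar v=\langle 1,v\rangle .$$

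The movie is the $m\times n$ matrix

$$M=sT+G,$$

where the column $s$ is the cell's footprint, the row $T$ is its trace, and $G$ holds everything else. We fix $q\in(0,1/2]$ and $\Lambda\ge1$ and assume the following.

**(A1) Random silence.** $T_j=A_jB_j$, where $A_j\ge0$ and the $B_j\in\{0,1\}$ are independent with $q\le \mathbb P(B_j=0)\le1-q$. The arrays $s,A,G$ are fixed before $B$ is drawn.

**(A2) Activity.** $0<\|A\|_2\le\Lambda\|A\|_1$.

**(A3) Resolvability.** Some $f\in\mathbb R^m$ satisfies $f^\top s=1$ and $\|f^\top G\|_2\le\zeta\|A\|_1$.

The algorithm is not given $s$, $A$, $G$ or $f$. The background may be signed, heavy-tailed, non-stationary and arbitrarily brighter than the cell. It may cover the whole footprint and contain $A$ among its signals. Noise independent of $B$ is absorbed into $G$ by conditioning. Since scale is not identifiable, the target is $t=T/\bar T$.

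### The cell can be extracted from any such background

**Theorem 1.** *For every $q,\Lambda$ and $\eta\in(0,1)$, there are constants $\zeta_0>0$ and $C$ and a randomized polynomial-time algorithm with the following property. Assume (A1)–(A3) with $\zeta\le\zeta_0$. Let $N\ge2$ be an integer exceeding the rank of $G$, and let $n\ge N^C$. Given $M$ and $N$, the algorithm returns at most $N^C$ vectors. With probability at least $1-1/(100N)$, one of them satisfies $\|v-t\|_1\le\eta$.*

One may always take $N=m+1$. The tolerated residual $\zeta_0$ does not depend on the number of pixels, frames or sources. A list is unavoidable, because the background may contain other cells.

### Without a residual, extraction is exact

**Theorem 2.** *For every $q,\Lambda$, there are a constant $C$ and a randomized polynomial-time algorithm with the following property. Assume (A1)–(A3) with $\zeta=0$, and let $N$ be as above. Suppose that $\|u\|_2\le\rho\|u\|_1$ on the row space of $G$, where $\rho\ge1$, and that $n\ge(N\rho)^C$. Given $M,N,\rho$, the algorithm returns at most $N^C$ vectors. With probability at least $1-1/(100N)$, one of them equals $t$.*

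*Suppose in addition that, given $s$ and $G$, the $A_j$ are drawn independently, and none takes any one positive value with probability above $1/n$. Then the list can be cut to at most $N$ vectors. The probability that (A2) fails is added to the failure probability.*

The exponent does not depend on $\rho$. The list size $N$ is optimal, since the movie may consist of $N$ exchangeable cells.

The theorems cover correlated populations. Suppose that frames are independent, and that a cell is silent with probability at least $q$ given all other sources in the frame. Removing an atom of mass $q$ from each conditional law gives the representation (A1). The algorithm does not depend on which cell is the target. One run therefore recovers any $N$ cells that meet the assumptions with probability 0.99, whether or not the remaining sources meet them.

### The background cannot be allowed to depend on the silences

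Let each frame light one uniformly random pixel, and let $f$ indicate a random half of the pixels. Then $T=f^\top M$ consists of independent fair bits. Take $s$ to be one pixel in that half and $G=M-sT$. Now (A1)–(A3) hold with $\zeta=0$, except that $G$ depends on $B$. The movie is independent of $f$, so no list of size polynomial in $m$ can reliably approximate $t$.

### A determinant singles out the cell

We couple the frames, in a relaxed sense that a semidefinite program can search, to a standard Gaussian vector $z$. Each signal $v$ in the row space of $M$ then has a vector $\Theta_1(v)$ of correlations with $z$. We choose the coupling that maximizes the determinant of $\Theta_1$. The proof has three steps.

1. Random silence supplies one more Gaussian coordinate than the background does, at a bounded cost in determinant. The maximizer must therefore keep $\Theta_1(t)$ away from the span of all background correlations (Proposition 2).
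2. A non-negative signal cannot depend linearly on a Gaussian variable. The nonlinear terms that compensate reveal $\Theta_1(t)$ (Proposition 3).
3. Any non-negative signal of mean one with nearly these correlations is close to $t$, because the silent frames are a representative sample of the background.

## DISCUSSION

### Finding a cell does not require finding the other sources

The background may have no identifiable decomposition, and the algorithm never seeks one. Its contribution to the determinant is an unknown factor that appears in both an upper and a lower bound, and cancels. Under (A1)–(A3), this gives a rigorous form to the principle behind EXTRACT. It is not a convergence proof for EXTRACT's alternating updates.

### Relation to earlier techniques

The relaxed moments come from the sum-of-squares method [9,11]. Rounding by Gaussian contractions under a spectral constraint follows Ma, Shi and Steurer [10]. Reducing dimension through Hermite tensors is familiar from agnostic learning [14]. The base-times-height argument is the one used for Auerbach bases, and the exact refinement uses the perceptron argument [15]. The new step is to maximize a determinant over Gaussian couplings, which yields a guarantee for an individual source.

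### Outlook

Our exponent is exponential in a power of $1/(q\eta)$ and grows with $\Lambda$. Several methods cited above are far faster in their own models, and some allow much rarer activity. We do not treat signal-dependent photon noise or footprints that no linear filter can resolve. Ca²⁺ transients also persist across frames, so (A1) is best read as a model of frames sampled well apart. A practical algorithm with the same indifference to the background remains to be found.

## METHODS

### Mathematical variables

We write $v^-=\max(-v,0)$ entrywise. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or tensor, and $\|\cdot\|_{\rm op}$ the operator norm. We scale the data so that $\|A\|_1=1$.

Let $V$ be the row space of $M$, and put

$$e=f^\top G,\qquad U=\{h^\top G:h^\top s=0\}.$$

Then $V=U+\mathbb R(T+e)$ and $\dim U<N$. Neither $U$ nor $e$ depends on $B$.

Inputs are rational. Linear and convex quadratic programs are solved exactly. The semidefinite program, orthonormal bases, eigenvectors and Gaussian samples are needed only to polynomially many bits, and we suppress this rounding.

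### Two consequences of random silence

**Proposition 1.** *Let $\gamma=2000N\sqrt{N/n}$.*

*(a) With probability at least $1-1/(500N)$, every $u\in U$ satisfies*

$$q\|u^-\|_1\le\|u^-\mathbf 1_{B=0}\|_1+\gamma\|u\|_2. \tag{1}$$

*(b) Let $\mathcal L'$ be a fixed subspace of dimension $D$. With probability at least $1-(n+1)^De^{-q^2n/(2\Lambda^2)}$, every $u\in\mathcal L'$ satisfies $\|T-u\|_1\ge q/4$.*

**Proof.** (a) The mean of $\|u^-\mathbf 1_{B=0}\|_1$ is at least $q\|u^-\|_1$. By symmetrization and the contraction inequality [16], its largest deviation over the unit ball of $U$ has expectation at most

$$4\,\mathbb E\sup_{u\in U,\ \|u\|_2\le1}|\langle\sigma\mathbf 1_{B=0},u\rangle|\le4\sqrt{N/n}.$$

Here the $\sigma_j$ are independent signs, and the last bound follows by expanding in an orthonormal basis. Markov's inequality gives (1).

(b) Put $b_j=\mathbf 1\{u_j>A_j/2\}$. These patterns have VC dimension at most $D$, so at most $(n+1)^D$ of them occur. We have $|T_j-u_j|\ge\frac12A_j\mathbf 1\{b_j\ne B_j\}$. For a fixed pattern, the average of $A_j\mathbf 1\{b_j\ne B_j\}$ has mean at least $q$. By Hoeffding's inequality, it falls below $q/2$ with probability at most $e^{-q^2n/(2\Lambda^2)}$. A union bound finishes the proof. ∎

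### Coupling the frames to a Gaussian vector

Fix an even integer $d\ge2$. A *coupling in dimension $p$* is a family of linear functionals $E_1,\dots,E_n$ on polynomials in $z\in\mathbb R^p$ of degree at most $2d$ such that:

- $E_j(1)=1$, and $E_j(P^2)\ge0$ whenever $\deg P\le d$;
- $\frac1n\sum_jE_j$ is expectation under the standard Gaussian law.

Let $h_k$ be the orthonormal Hermite polynomials. Let $H_k(z)$ be the symmetric tensor satisfying $H_k(z)[x,\dots,x]=h_k(x^\top z)$ for unit $x$. Contraction with $H_k$ maps symmetric tensors isometrically into Gaussian $L^2$, with orthogonal images for different $k$. For $v\in\mathbb R^n$, define

$$L_v=\frac1n\sum_jv_jE_j,\qquad \Theta_k(v)=L_v(H_k).$$

For $k\ge1$, adding a constant to $v$ does not change $\Theta_k(v)$. If $\deg P\le d$, then $E_j(P)^2\le E_j(P^2)$. Cauchy–Schwarz therefore gives

$$|L_v(P)|\le\|v\|_2\|P\|_{L^2},\qquad \sum_{k\le d}|\Theta_k(v)|^2\le\|v\|_2^2. \tag{2}$$

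Let $Y$ be a $p$-dimensional space of mean-zero signals with orthonormal basis $X_1,\dots,X_p$. Regard $\Theta_k(X_i)$ as a $p\times p^{k-1}$ matrix, and set

$$\Gamma_Y=\sum_{i=1}^p\sum_{k=2}^d\Theta_k(X_i)\Theta_k(X_i)^\top .$$

This matrix does not depend on the basis. A coupling in dimension $p$ is *admissible for $Y$* if $\Gamma_Y\preceq I$. Its *volume* is $|\det[\Theta_1(X_1),\dots,\Theta_1(X_p)]|$.

**Contractions.** Given a matrix $S$ with $\|S\|_{\rm op}\le1$, replace $z$ by $Sz+(I-SS^\top)^{1/2}z'$ and average over an independent standard Gaussian $z'$. The result is again a coupling. By Mehler's formula, $\Theta_k$ becomes $S^{\otimes k}\Theta_k$. Hence the new $\Gamma_Y$ is at most $S\Gamma_YS^\top$.

**Computation.** Rotations preserve admissibility. By polar decomposition, we may therefore require $[\Theta_1(X_1),\dots,\Theta_1(X_p)]$ to be symmetric and positive semidefinite. Its log determinant is then concave. The condition $\Gamma_Y\preceq I$ is a linear matrix inequality, by Schur complements. The feasible set is compact, because each moment matrix is at most $n$ times the Gaussian one.

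For a strictly feasible point, give frame $j$ the density $1+\alpha\sum_iX_{ij}\operatorname{sign}(z_i)$ relative to the Gaussian law, with $\alpha=1/(2p\sqrt n)$. These densities are at least $1/2$, and they give $\Gamma_Y\preceq\alpha^2I$ and first-order matrix $\alpha\sqrt{2/\pi}\,I$. Thus the maximum volume is positive. The ellipsoid method finds a coupling with at least half that volume in time polynomial in $n$ and $(p+1)^d$.

### Maximum volume separates the cell from the background

Let $U_0$ be obtained from $U$ by subtracting means.

**Proposition 2.** *There is a subspace $\mathcal L\supseteq U+\mathbb R1$, depending only on $U$ and $d$ and of dimension at most $N^{2d+1}$, with the following property. Let $t_*$ have $\|\cdot\|_1$-distance $\beta>0$ from $\mathcal L$, and put $V_0=U_0+\mathbb R(t_*-\bar t_*)$. Every admissible coupling for $V_0$ with at least half the maximum volume satisfies*

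$$|\Theta_1(at_*+u)|\ge\beta|a|/5\qquad(a\in\mathbb R,\ u\in U). \tag{3}$$

**Proof.** Put $p=\dim U_0+1\le N$. Fix an admissible coupling $(E_j^0)$ for $U_0$ of maximum volume $\Delta>0$, with $\Delta=1$ if $p=1$. Let $\mathcal L$ be spanned by the vectors

$$\big(E_j^0(P)\big)_j\quad\text{and}\quad\big(u_jE_j^0(P)\big)_j,\qquad u\in U_0,\ \deg P\le2d.$$

Its dimension is at most $p\cdot p^{2d}$. Taking $P=1$ shows that it contains $U+\mathbb R1$, so $\dim V_0=p$.

We measure volumes for $V_0$ in the basis consisting of an orthonormal basis of $U_0$ and the vector $t_*-\bar t_*$. This multiplies all volumes by the same factor.

*Lower bound.* By linear programming duality, some $\chi\in[-1,1]^n$ is orthogonal to $\mathcal L$ and has $\langle\chi,t_*\rangle=\beta$. In frame $j$, adjoin an independent coordinate $\xi$ with density $1+\chi_j\operatorname{sign}\xi$ relative to the Gaussian law. Explicitly,

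$$E_j(P)=E_j^0(\mathbb E_\xi P)+\chi_jE_j^0\big(\mathbb E_\xi[P\operatorname{sign}\xi]\big),$$

where $\mathbb E_\xi$ is Gaussian expectation. These functionals are non-negative on squares.

Because $\chi\perp\mathcal L$, the second term vanishes when averaged over frames, with or without weights $u\in U_0$. So $(E_j)$ is a coupling in dimension $p$, and for $u\in U_0$ the tensors $\Theta_k(u)$ are the old ones padded with zeros. The last coordinate of $\Theta_1(t_*)$ is $\sqrt{2/\pi}\,\beta$. The volume is therefore $\sqrt{2/\pi}\,\beta\Delta$.

An orthonormal basis of $V_0$ needs one vector beyond a basis of $U_0$. By (2), that vector contributes a matrix $\Gamma'\succeq0$ of trace at most one. Hence $\Gamma_{V_0}\preceq I+\Gamma'$. The contraction $S=(I+\Gamma')^{-1/2}$ restores admissibility, and $\det S\ge e^{-1/2}$. The maximum volume is thus at least

$$e^{-1/2}\sqrt{2/\pi}\,\beta\Delta\ge\tfrac25\beta\Delta .$$

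*Upper bound.* Take an admissible coupling for $V_0$ with positive volume. Then $\Theta_1(U_0)$ is a hyperplane in $\mathbb R^p$. Projecting $z$ onto it gives an admissible coupling for $U_0$, whose volume is at most $\Delta$. Volume equals base times height, so the original volume is at most

$$\Delta\cdot\operatorname{dist}\big(\Theta_1(t_*),\Theta_1(U_0)\big).$$

For a coupling with at least half the maximum volume, this distance must be at least $\beta/5$. That is (3). ∎

### Non-negativity reveals the Gaussian correlations

**Proposition 3.** *Let $\delta\in(0,1)$, $\Lambda_1\ge1$ and $d\ge18/\delta^2$. Suppose we are given an admissible coupling for a space $V_0$ of dimension $p\le N$. In polynomial time one can sample a list of at most $N^{C'}$ vectors, where $C'=C'(d,\Lambda_1,\delta)$, with the following property. For each $t_*$ satisfying*

$$t_*-1\in V_0,\qquad \|t_*\|_2\le\Lambda_1,\qquad \|t_*^-\|_2\le3^{-d/2},$$

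*the list contains a point within $2\delta$ of $y=\Theta_1(t_*)$ with probability at least $1-1/(500N)$.*

**Proof.** *A nonlinear witness.* The Hermite recurrence gives

$$\psi=\tfrac12(h_{d/2-1}-h_{d/2})^2=1-\sqrt{d/2}\,h_1+\sum_{k=2}^d\psi_kh_k .$$

Gaussian hypercontractivity, $\|P\|_{L^4}\le3^{\deg P/2}\|P\|_{L^2}$, gives $\|\psi\|_{L^2}\le3^{d/2}$.

Let $x$ be a unit vector with $x^\top y\ge\delta$. Since $\psi$ is a square, (2) implies

$$L_{t_*}\big(\psi(x^\top z)\big)\ge-\|t_*^-\|_2\|\psi\|_{L^2}\ge-1.$$

Expanding the left side shows that the symmetric matrix

$$W=\sum_{k=2}^d\psi_k\,\Theta_k(t_*)[\cdot,\cdot,x,\dots,x]$$

satisfies $x^\top Wx\ge\sqrt{d/2}\,\delta-2\ge1$. By (2), its Frobenius norm is at most $K=3^{d/2}\Lambda_1$.

*Sampling the witness.* Let $W_\ell$ range over the matrices obtained from the tensors $\Theta_k(X_i)$, $2\le k\le d$, by fixing their last $k-2$ indices. Then $\sum_\ell W_\ell^2=\Gamma_{V_0}\preceq I$. Expanding $t_*-1$ in the basis $(X_i)$ writes $W=\sum_\ell\omega_\ell W_\ell$ with $|\omega|\le K$.

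Let $g$ be a standard Gaussian vector. The matrix Gaussian series inequality [17] gives

$$\mathbb P\Big(\Big\|\sum_\ell g_\ell W_\ell\Big\|_{\rm op}>r\Big)\le2Ne^{-r^2/2}=\tfrac12\quad\text{for }r=\sqrt{2\log4N}.$$

For a symmetric set $\mathcal S$, averaging the Gaussian density over opposite points gives $\mathbb P(g\in b+\mathcal S)\ge e^{-|b|^2/2}\mathbb P(g\in\mathcal S)$. Apply this with $b=8r\omega$. The matrix $\widehat W=\sum_\ell g_\ell W_\ell/(8r)$ then satisfies

$$\mathbb P\big(\|\widehat W-W\|_{\rm op}\le\tfrac18\big)\ge\tfrac12(4N)^{-64K^2}. \tag{4}$$

Let $F$ be spanned by the eigenvectors of $\widehat W$ with eigenvalues above $1/2$, and let $\Pi_F$ project onto it. On the event in (4), the quadratic form of $W$ is at least $3/8$ on unit vectors of $F$, so $\dim F\le8K^2$. Also

$$\tfrac78\le x^\top\widehat Wx\le(K+\tfrac18)|\Pi_Fx|^2+\tfrac12,$$

so $|\Pi_Fx|^2\ge1/(3K)$.

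*Growing a subspace.* Start with $F_*=\{0\}$. Draw $J=\lceil6K\log(\Lambda_1/\delta)\rceil$ independent spaces $F$, and add to $F_*$ each one whose dimension is at most $8K^2$.

While $\operatorname{dist}(y,F_*)>\delta$, apply the preceding argument with $x$ the unit direction of $y-\Pi_{F_*}y$. Each success multiplies the squared distance by at most $1-1/(3K)$. Since $|y|\le\Lambda_1$, the final distance is at most $\delta$ with probability at least the $J$th power of the bound in (4).

Output a $\delta$-net of the ball of radius $\Lambda_1$ in $F_*$. Its size is bounded by a constant. Polynomially many independent repetitions give the claimed probability. ∎

### Cell finding

Set

$$\delta=\frac{q\eta}{1200},\qquad \Lambda_1=\frac{5\Lambda}{q},\qquad \zeta_1=\frac{40\Lambda\zeta}{q^2},$$

and let $d$ be the least even integer with $d\ge18/\delta^2$. Choose $\zeta_0$ so that $\zeta\le\zeta_0$ implies $\zeta_1\le\min(3^{-d/2},q\eta/28)$. The algorithm uses $\zeta=\zeta_0$ for Theorem 1 and $\zeta=0$ for Theorem 2.

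**Algorithm 1: Cell finding**

1. Subtract means from $V$ to obtain $V_0$. Compute an admissible coupling with at least half the maximum volume.
2. Sample the list of Proposition 3.
3. For each listed $\hat y$, output the minimizer of
$$\frac{|\Theta_1(v)-\hat y|^2}{4\delta^2}+\frac{\|v\|_2^2}{\Lambda_1^2}\quad\text{over }v\in V\text{ with }\bar v=1,\ \|v^-\|_1\le\zeta_1 .$$

**Proof of Theorem 1.** Apply Proposition 1 with $\mathcal L'=\mathcal L+\mathbb Re$, which does not depend on $B$. For large $C$, each part fails with probability at most $1/(500N)$, and $\gamma\le q\eta/(32\Lambda_1)$.

Part (b) gives $q/4\le\bar T\le1$, so $\|t\|_2\le4\Lambda/q$. Define $t_*=(T+e)/(\bar T+\bar e)\in V$. The denominator lies in $[q/8,2]$, and $t_*-t=(e-\bar e\,t)/(\bar T+\bar e)$. Hence

$$\|t_*^-\|_2\le\|t_*-t\|_2\le\zeta_1,\qquad \|t_*\|_2\le\Lambda_1 .$$

Moreover, $t_*$ has $\|\cdot\|_1$-distance at least $q/8$ from $\mathcal L$.

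By Proposition 3, except with probability $1/(500N)$, some $\hat y$ lies within $2\delta$ of $\Theta_1(t_*)$. For this $\hat y$, the vector $t_*$ is feasible and has objective value at most 2. The minimizer $v$ therefore satisfies $|\Theta_1(v-t_*)|\le5\delta$ and $\|v\|_2\le2\Lambda_1$.

Write $v=(1-\tau)t_*+u$ with $u\in U$. By (3), $|\tau|\le200\delta/q=\eta/6$. Also $\bar u=\tau$ and $\|u\|_2\le4\Lambda_1$.

Where $B_j=0$, we have $t_j=0$ and so $u_j=v_j-(1-\tau)(t_*-t)_j$. Thus $\|u^-\mathbf 1_{B=0}\|_1\le3\zeta_1$, and (1) gives

$$\|u\|_1=\tau+2\|u^-\|_1\le|\tau|+(6\zeta_1+8\gamma\Lambda_1)/q .$$

Finally, $\|t_*\|_1\le2$, so

$$\|v-t\|_1\le\zeta_1+2|\tau|+\|u\|_1\le\eta/2+(7\zeta_1+8\gamma\Lambda_1)/q\le\eta. \qquad ∎$$

### Exact refinement

Assume the hypotheses of Theorem 2 and the events of Proposition 1. Now $V=U\oplus\mathbb Rt$. Write each $v\in V$ as $a(v)t+u$, and put $\nu(v)=\|v^-\|_1$ and $\gamma_1=\gamma\rho/q$. For large $C$ we have $\gamma_1\le1/8$. Since $u_j=v_j$ where $B_j=0$, inequality (1) gives

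$$\nu(u)\le\nu(v)/q+\gamma_1\|u\|_1. \tag{5}$$

Applying this to $\pm v$ gives $\|u\|_1\le2\|v\|_1/q$. Consequently,

$$|a(v)|\le3\|v\|_1/q,\qquad \|v\|_2\le\rho_1\|v\|_1,\qquad\text{where }\rho_1=(3\Lambda_1+2\rho)/q. \tag{6}$$

If $\bar v=1$, put $\tau=1-a(v)=\bar u$. Combining $\|u\|_1=\tau+2\nu(u)$ with (5) yields

$$\|u\|_1\le2\tau+4\nu(v)/q,\qquad \|v-t\|_1\le3\tau+8\nu(v)/q. \tag{7}$$

The second bound uses $\tau\ge-2\nu(v)/q$, which follows from the first.

We seek a linear objective whose maximum over non-negative signals of mean one is attained only at $t$. Set

$$\lambda=\frac{300\rho_1}{q^2},\qquad I_0=\Big\lceil\frac{10^7\rho_1^2}{q^6}\Big\rceil,\qquad \theta=\frac1{20I_0},\qquad \varepsilon=2\lambda\sqrt{\gamma_1}.$$

For large $C$, the condition $n\ge(N\rho)^C$ ensures $\varepsilon<\theta q/(12\sqrt N)$. On the set $Q=\{v\in V:\bar v=1,\ \nu(v)\le1\}$, define

$$\Phi_c(v)=\langle c,v\rangle-\lambda\sqrt{\nu(v)} .$$

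We can compute a point $v_c$ that maximizes $\Phi_c$ to within $\varepsilon$. For each $b$ in a grid on $[0,1]$ of spacing $\varepsilon/\lambda$, maximize $\langle c,v\rangle$ over $Q$ subject to $\nu(v)\le b^2$. These are linear programs, and we keep the solution with the largest $\Phi_c$.

**Algorithm 2: Refinement of a candidate $\hat v$**

1. Set $w=0$, and fix an orthonormal basis $(X_i)$ of $V$.
2. Put $c_0=w/\max(1,\|w\|_2)$. Compute $v_c$ for every $c=c_0\pm\theta X_i$.
3. If some $v_c$ has $\|v_c-\hat v\|_1>q^2/24$, add one such difference $\hat v-v_c$ to $w$ and return to step 2. Discard the candidate after $I_0$ updates.
4. Otherwise, output a maximizer of $\langle c_0,v\rangle$ over $v\in V$ with $v\ge0$ and $\bar v=1$.

**Proposition 4.** *If $\hat v\in V$ is non-negative, has mean one and satisfies $\|\hat v-t\|_1\le q^3/1000$, then Algorithm 2 outputs $t$.*

**Proof.** *The updates stop.* Every $v\in Q$ has $\|v\|_1\le3$, and every queried $c$ has $\|c\|_2\le2$. Comparing $v_c$ with $t$ gives $\lambda\sqrt{\nu(v_c)}\le8\rho_1+\varepsilon\le9\rho_1$. Hence $8\nu(v_c)/q\le q^2/100$.

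At an update, $\|v_c-t\|_1\ge q^2/25$, so (7) gives $a(v_c)\le1-q^2/100$. By (6), $a(\hat v)\ge1-3q^2/1000$. The increment $x=\hat v-v_c$ therefore has $a(x)\ge q^2/200$.

Also $\|x\|_2\le4\rho_1$, and comparing $v_c$ with $\hat v$ gives $\langle c,x\rangle\le\varepsilon$. So $\langle c_0,x\rangle\le5\theta\rho_1$. During the first $I_0$ updates, $\max(1,\|w\|_2)\le4\rho_1I_0$, which gives $\langle w,x\rangle\le\rho_1^2$. Each update thus increases $\|w\|_2^2$ by at most $18\rho_1^2$. After $i$ updates, (6) yields

$$iq^3/600\le\|w\|_2\le\rho_1\sqrt{18i}.$$

Hence $i<I_0$, and the algorithm reaches step 4.

*At termination, $t$ nearly maximizes every query.* Each $v=v_c$ now has $\|v-t\|_1\le q^2/12$, so $\tau\le q/4$ by (6). We claim that $\Phi_c(v)\le\Phi_c(t)+2\varepsilon$.

Put $b=\langle c,v-t\rangle$. We may assume $b>\lambda\sqrt{\nu(v)}$, since otherwise the claim is immediate. If $\tau\le2\nu(v)/q$, then (6) and (7) give $b\le28\rho_1\nu(v)/q\le\lambda\sqrt{\nu(v)}$, a contradiction. Thus $\tau>2\nu(v)/q$ and $\|u\|_1\le4\tau$.

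By (5), the vector $R=u/\tau$ has $\nu(R)\le\nu(v)/(q\tau)+4\gamma_1\le1$, so $R\in Q$. Since $R-t=(v-t)/\tau$,

$$b+\varepsilon\ge\Phi_c(R)-\Phi_c(t)\ge\frac b\tau\Big(1-\sqrt{\tau/q}\Big)-\varepsilon\ge2b-\varepsilon .$$

Thus $b\le2\varepsilon$, proving the claim. It follows that $\max_Q\Phi_c\le\Phi_c(t)+3\varepsilon$.

*The final program returns $t$.* Let $v\ne t$ be feasible in step 4. By (5) and (7), $\tau>0$ and $R=u/\tau$ has $\nu(R)\le2\gamma_1$. Hence $\langle c,R-t\rangle\le4\varepsilon$ for every query $c$.

Since $a(R-t)=-1$, inequality (6) gives $\|R-t\|_2\ge q/3$. Some query therefore has $\langle c-c_0,R-t\rangle\ge\theta q/(3\sqrt N)>4\varepsilon$. We conclude that $\langle c_0,v-t\rangle=\tau\langle c_0,R-t\rangle<0$. ∎

### Removing spurious candidates

**Proof of Theorem 2.** Run Algorithm 1 with $\zeta=0$ and $\eta=q^3/1000$, and apply Algorithm 2 to each output. Proposition 4 proves the first assertion.

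For the second, let $r=\operatorname{rank}M$ and $\ell=\lceil2N\log_2n\rceil+2$. Test each candidate as follows. From the frames where it vanishes, repeatedly remove $r-1$ frames whose columns in $M$ are linearly independent. Accept the candidate if this can be done $\ell$ times.

The trace $t$ is accepted. Otherwise, some nonzero $u\in U$ would vanish on all but at most $\ell N$ of the frames with $B_j=0$. Applying (1) to $\pm u$ would give

$$q\|u\|_1\le\big(\sqrt{\ell N/n}+2\gamma\big)\rho\|u\|_1,$$

which is impossible for large $C$.

Next consider an accepted vector outside $U\cup\mathbb Rt$. Express it in a fixed basis of $U$ together with $T$. The first removed set determines its coefficients up to scale, and the coefficient of $T$ is nonzero. Each later set must contain a frame with $T_j>0$, since otherwise that set would determine $T$ itself.

Fix the first set and condition on the values of $T$ there. In each other frame, the vector can vanish with $T_j>0$ only if $T_j$ takes one specified positive value. These events are independent, and each has probability at most $1/n$. At least $\ell-1$ of them occur with probability at most $1/(\ell-1)!\le n^{-2N}$. There are at most $n^N$ choices of the first set.

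Thus, except with probability $n^{-N}\le1/(500N)$, every accepted vector other than $t$ lies in $U$. Remove duplicates, and keep only those accepted vectors that lie outside the span of the others. They are linearly independent, so there are at most $N$ of them, and $t$ is among them. ∎
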